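\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\F}{\mathcal F}
\newcommand{\Sam}{\mathsf S}
\newcommand{\Cs}{C_\star}
\newcommand{\eps}{\varepsilon}

\title{\Large Reference Refresh Removes the Exponential Cost of\\
Training--Inference Mismatch in RL with Verifiable Rewards}
\author{Claude}
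\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In reinforcement learning with verifiable rewards, responses come from a
sampler whose token probabilities differ slightly from those of the trainer.
These differences add up to a divergence $V$ that grows linearly with response
length, and the available guarantees under such mismatch have sample budgets
exponential in $V$. We show that this cost is governed by the number $T$ of
reference refreshes that separate a policy from the base model. Suppose each
round has $M$ candidates, one of which is the Gibbs target. For fixed accuracy
and $K$, and $T$ above a constant, the worst-case number of scored responses
needed to bring the sampler's reward up to the base model's best-of-$K$ reward
is $\exp(\Theta(V/T))$, up to a factor $\log M$. The upper bound uses randomized
refresh and no sampler probabilities. With $T$ of order $K(V+1)/\eps$, it
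reaches accuracy $\eps$ from $O(K\log M/\eps)$ responses, whatever the mismatch.
The lower bound holds at every temperature and for learners that know the
sampler completely, so importance weights cannot replace refresh. For the
trainer's own reward, the sample cost falls from $e^{\Omega(V)}$ to a value
independent of $V$ at $T=\Theta(V/\eps)$. We also show that exact minimization
of the Gibbs-gap loss can need $e^{\Omega(V)}$ responses however often the
reference is refreshed, and that adding a likelihood term gives a guarantee
polynomial in the tokenwise mismatch on fixed offline data.
\end{abstract}

\section{Introduction}

Reinforcement learning with verifiable rewards (RLVR) works with two versions
of each checkpoint. The trainer defines the likelihoods that are optimized.
A separate inference engine, which we call the sampler, generates the responses
that are scored, and usually also those on which the model is evaluated. The
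two disagree even when their parameters are synchronized
\citep{marek2026,li2026}. The disagreement at one token is small, but it
accumulates. \citet{zhang2026} report a behavior--learner divergence of order
$10^{-3}$ per token. At that level, a response of $30{,}000$ tokens carries a
divergence $V$ of about $30$ nats, and the two response distributions can be
almost disjoint.

Importance weighting corrects this mismatch at a sample cost exponential in
the divergence \citep{chatterjee2018}. Gibbs-Gap Policy Optimization
\citep[GGPO;][]{zhang2026} avoids the weights. It fits a KL-regularized target
by making KL-adjusted rewards equal within each response group, and
periodically refreshes the reference to the current learner. Its final-policy
theorem shows that one response from the trained policy can match the best of
$K$ responses from the initial policy. The exponential nevertheless returns in
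the analysis, as a factor of at least $e^{2V_{\log}}$ in the sample budget, where
$V_{\log}$ is the aggregate tokenwise mismatch. The theorem also concerns the
trainer's reward. Passing to the sampler costs a total-variation term that can
be close to one. This leaves open whether RLVR has a polynomial sample
guarantee when responses grow long and the per-token mismatch stays fixed.

We show that it does, and that the resource which pays for mismatch is
reference refresh. \citet{zhang2026} observe that $T$ exact rounds at
temperature $\beta$ have the same target as one round at temperature $\beta/T$.
Under mismatch, these two routes have exponentially different sample costs.
One round commits to one estimate of the reward. The sampler can then move its
probability onto responses that only this estimate favors, and a failure there
says little about any other candidate. Successive rounds can use different
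estimates. The sampler must then find responses that exploit all of them at
once, and its budget $V$ is divided among the $T$ rounds.

Our contributions are:
\begin{itemize}
\item \textbf{A reward guarantee with no sample cost for mismatch.}
Randomized refresh brings the \emph{sampler's} reward within $\eps$ of any
comparator with initial coverage $\Cs$. Mismatch enters only through
$\beta V/T$. With enough refreshes, $O(\Cs\log M/\eps)$ scored responses suffice
for every $V$ and every response length (Theorem~\ref{thm:main}).
\item \textbf{A matching lower bound.}
With $T$ refreshes, every learner needs $\exp(\Omega(V/T))$ responses in the
worst case, even if it knows the sampler and the per-token mismatch is
arbitrarily small. For large $T$, the two bounds have the same exponent
$\Cs V/(\eps T)$ up to absolute constants (Theorem~\ref{thm:lower}). Exact
minimization of the GGPO loss need not attain this tradeoff
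(Proposition~\ref{prop:ggpo}).
\item \textbf{A threshold for the trainer's reward.}
Order $V/\eps$ refreshes are necessary and sufficient to avoid an exponential
sample cost for the trainer's reward, at fixed coverage
(Corollary~\ref{cor:trainer} and Theorem~\ref{thm:trainer-lower}). On fixed
data, ordinary periodic refresh with a likelihood term added to the GGPO loss
depends only logarithmically on the behavior coverage coefficient
(Theorem~\ref{thm:anchor}).
\end{itemize}
These results concern scored responses and refreshes. The main algorithm keeps
one weight per candidate, and we do not claim that it is computationally
efficient.

\section{Related work}

\paragraph{Reference refresh.}
\citet{zhang2026} and \citet{bai2026a} prove best-of-$K$ guarantees for repeated
proximal updates under tokenwise mismatch. Both budgets contain
$\exp((1+\nu^{-1})V_{\log})$ for a parameter $\nu\in(0,1]$. We take the
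round structure, the mismatch measure, and the coverage condition from these
works. \citet{huang2026} show that reference resets prevent coverage collapse
when the learner generates its own data. \citet{bai2026b} refresh the behavior
policy from the fitted learner and obtain a refresh count independent of
response length. In these analyses, refresh lets small local updates add up to
a large one. Our lower bounds identify a statistical role that remains when
optimization is free and a single update can reach the optimum.

\paragraph{Training--inference mismatch.}
\citet{marek2026} remove a mismatch-induced drift by centering policy scores,
and \citet{li2026} distinguish policy lag from persistent engine discrepancy.
\citet{cao2026} give a finite-sample guarantee for a KL-regularized group update
under all-policy coverage. To our knowledge, no earlier guarantee for these
methods controls the sampler's reward at a cost polynomial in the mismatch.
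Our lower bounds use a sampler that biases every token slightly, as in the
random sources of \citet{santha1986}.

\paragraph{Online learning over a reward class.}
Our weight update combines bandit halving \citep{kakade2008}, the optimistic
bonus of Feel-Good Thompson sampling \citep{zhang2022}, and the product update
of \citet{cesabianchi2007}. Replacing a mixture by a few random draws is also
classical \citep{lipton1994}, and we analyze it by a PAC-Bayesian change of
measure \citep{catoni2007}. \citet{rajaraman2026} use boosted ensembles to reduce
the cost of RLVR with an exact sampler. A learner that could deploy any policy
could avoid mismatch altogether by acting deterministically. Our question is
what can be achieved with the updates that the model class offers.

\paragraph{Relation to imitation learning.}
\citet{syed2007} and \citet{joshi2025} match an arbitrary demonstrator when the
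reward belongs to a small class. Related guarantees hold for adversarially
trained critics \citep{cheng2022,moulin2025}. Theorem~\ref{thm:offline} adapts
the weighting argument of \citet{joshi2025}; its new part is the number of
refreshes, which we show to be tight. The likelihood term in
Theorem~\ref{thm:anchor} is the RAFT loss \citep{dong2023}, and
\citet{liu2024} interpret such terms as pessimism.

\section{From Gibbs updates to refresh depth}
\label{sec:setup}

Prompts $x$ are drawn from $\rho$, responses $y$ lie in a finite set, and the
unknown reward is $r(x,y)\in\{0,1\}$. The initial policy $\pi_0$ is positive.
Write $J(\pi;x)=\E_{y\sim\pi(\cdot\mid x)}r(x,y)$ and $J(\pi)=\E_xJ(\pi;x)$,
and let $J_m(\pi)$ be the expected best-of-$m$ reward. For a score
$f(x,y)\in[0,1]$ and temperature $\beta>0$, define the Gibbs update
\[
 (G_f\pi)(y\mid x)\propto\pi(y\mid x)\,e^{f(x,y)/\beta}.
\]
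Thus $G_r\pi$ is the KL-regularized optimum for reference $\pi$.

\begin{assumption}[Candidate updates]\label{ass:class}
There is a known family $\F$ of at most $M$ scores, with $M\ge2$. A round with
reference $\pi$ may return $G_f\pi$ for any $f\in\F$. The representation error
is
\[
 \alpha=\min_{f\in\F}\E_x\max_y|f(x,y)-r(x,y)|.
\]
\end{assumption}

\citet{zhang2026} allow a different candidate class in each round, and ask only
that it represent the Gibbs target of the true reward. For finite classes with
exact representation, this already supplies a score family.

\begin{proposition}[Exact representation]\label{prop:family}
Suppose every prompt has an incorrect response. Suppose a known rule assigns to
each reference $\pi$ a class $\Pi(\pi)$ of at most $M$ policies that contains
$G_r\pi$. Then Assumption~\ref{ass:class} holds with $\alpha=0$, for a family of
binary scores satisfying $G_f\pi\in\Pi(\pi)$ for all $f$ and $\pi$.
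\end{proposition}

\begin{definition}[Refresh depth]
A policy has depth at most $T$ if it is obtained from $\pi_0$ by at most $T$
rounds, each using the previous output as its reference.
\end{definition}
Training with a fixed reference has depth one, regardless of how much data or
computation it uses.

\begin{assumption}[Sampler mismatch]\label{ass:sampler}
Loading a policy $\pi$ into the sampler produces responses from a policy
$\Sam\pi$, and only such responses are scored. The map $\Sam$ is unknown and
arbitrary, subject to
\[
 \E_x\KL\bigl(\Sam\pi(\cdot\mid x)\,\|\,\pi(\cdot\mid x)\bigr)\le V
 \qquad\text{for every }\pi.
\]
\end{assumption}
In particular, the sampler's errors may change discontinuously with the
checkpoint. To compare with the token conditions of \citet{zhang2026}, let
$u_h$ be the log ratio of the sampler's token probability to the trainer's at
position $h$. Those conditions require at least
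\begin{equation}\label{eq:token}
 |u_h|\le\log2,\qquad
 \sum_h\E_{\pi_h}[u_h^2]\le V_{\log}\quad\text{along every response path}.
\end{equation}
They imply Assumption~\ref{ass:sampler} with $V=V_{\log}$
(Lemma~\ref{lem:token}).

\begin{assumption}[Initial coverage]\label{ass:coverage}
The comparator $\pi_\star$ satisfies $J(\pi_\star;x)\le\Cs J(\pi_0;x)$ at every
prompt, with $\Cs\ge1$.
\end{assumption}
Best-of-$K$ sampling from $\pi_0$ satisfies this condition with $\Cs=K$. The
condition refers to the trainer's initial policy. The initial sampler
$\Sam\pi_0$ may almost never produce a correct response.

\section{Randomized reference refresh}
\label{sec:method}

\subsection{The algorithm}

Let $p_f(x)=\E_{y\sim\pi_0(\cdot\mid x)}f(x,y)$ be the initial success rate
predicted by $f$, and put
\[
 \kappa=\beta(e^{1/\beta}-1).
\]
We have $1\le\kappa\le e^{1/\beta}$, and $\kappa\le2$ when $\beta\ge1$.
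Algorithm~\ref{alg:main} keeps a weight for each score and builds a policy by
$T$ refreshes, drawing a new score in each round. After an incorrect response,
it lowers the weights of scores that endorsed the response. It raises, more
gently, the weights of scores that predict the prompt to be solvable.

\begin{algorithm}[ht]
\caption{Randomized reference refresh}\label{alg:main}
\small
\textbf{Input:} Initial policy $\pi_0$, scores $\F$, temperature $\beta$,
depth $T$, response budget $n$.\par
Set $W(f)\gets1$ for all $f\in\F$. For $i=1,\ldots,n$:
\begin{enumerate}
\item Normalize $W$ to a distribution $w_i$ and draw $f_1,\ldots,f_T$
independently from $w_i$.
\item Set $\pi^{(i)}\gets G_{f_T}\cdots G_{f_1}\pi_0$.
\item Draw $x_i\sim\rho$ and $y_i\sim\Sam\pi^{(i)}(\cdot\mid x_i)$, and evaluate
$r(x_i,y_i)$.
\item If $r(x_i,y_i)=0$, update every weight by
\[
 W(f)\gets W(f)\left(1+\frac{p_f(x_i)}{4\kappa}-\frac{f(x_i,y_i)}2\right).
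\]
\end{enumerate}
\textbf{Output:} A policy $\hat\pi$ chosen uniformly from
$\pi^{(1)},\ldots,\pi^{(n)}$.
\end{algorithm}

The update uses no sampler probabilities. For the binary scores of
Proposition~\ref{prop:family}, it needs only the candidate-to-reference log
ratio $\Delta=\log[(G_f\pi_0)(y\mid x)/\pi_0(y\mid x)]$. Indeed,
$f(x,y)=\mathbf 1\{\Delta>0\}$ and
$1+(e^{1/\beta}-1)p_f(x)=e^{f(x,y)/\beta-\Delta}$.

\subsection{Sampler reward under mismatch}

\begin{theorem}[Sampler reward]\label{thm:main}
Under Assumptions~\ref{ass:class}--\ref{ass:coverage}, for every $\beta>0$ and
all integers $T,n\ge1$, Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:main}
 J(\pi_\star)-\E J(\Sam\hat\pi)\le
 \Cs\left[5\kappa\left(\frac{\log M}{n}+\alpha\right)
 +\frac{3\beta(V+1)+2}{T}\right].
\end{equation}
In particular, suppose $\alpha=0$, $T\ge8\Cs/\eps$, and
$\beta=\eps T/(12\Cs(V+1))$. Then $\E J(\Sam\hat\pi)\ge J(\pi_\star)-\eps$
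whenever
\begin{equation}\label{eq:budget}
 n\ge\frac{10\,\Cs\log M}{\eps}\,
 \exp\!\left(\frac{12\,\Cs(V+1)}{\eps T}\right).
\end{equation}
\end{theorem}

\paragraph{Interpretation of the theorem.}
The statistical term in Eq.~\eqref{eq:main} does not contain $V$. Mismatch is
multiplied by the effective temperature $\beta/T$, so additional refreshes
remove it without additional data. For any $\beta\ge1$, depth
$O(\beta\Cs(V+1)/\eps)$ and $O(\Cs\log M/\eps)$ responses give error
$\eps+10\Cs\alpha$. Response length enters only through $V$, and the
representation error is not amplified by the number of rounds.

Lowering $\beta$ also reduces $\beta V/T$, but it increases $\kappa$
exponentially. This produces the tradeoff in Eq.~\eqref{eq:budget}. The proof,
in Appendix~\ref{app:main}, shows that the refreshed policy puts probability
exponentially small in $T$ on responses that few scores endorse. A sampler
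within divergence $V$ cannot move much probability there. Its failures must
therefore be informative about many scores at once.

\section{The cost of limited refresh}
\label{sec:lower}

\paragraph{Analyzed learners.}
Our lower bounds apply to any randomized learner that knows $\rho$, $\pi_0$,
$\F$, and the entire map $\Sam$. The only unknown is which member of $\F$ equals
$r$. The learner repeatedly loads a policy, receives a fresh prompt, and obtains
scored responses to it from the sampler. After at most $n$ responses it returns
a policy. We say that it has \emph{depth $T$} if every policy it loads or
returns has the form
\begin{equation}\label{eq:depth}
 \pi(y\mid x)\propto\pi_0(y\mid x)
 \exp\Bigl(\sum_{f\in U}\lambda_ff(x,y)\Bigr),
 \qquad U\subseteq\F,\quad|U|\le T,\quad\lambda_f>0.
\end{equation}
This permits any loss, any importance weights, a different temperature in each
round, and unlimited restarts and computation.

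In all our constructions, $\gamma\in(0,1/3]$ is arbitrary, responses have $H+1$
tokens, and
\begin{equation}\label{eq:V}
 V=5H\gamma^2.
\end{equation}
The sampler changes each token log probability by at most $2.1\gamma$ and
satisfies Eq.~\eqref{eq:token} with $V_{\log}=V$.

\begin{theorem}[Lower bound for sampler reward]\label{thm:lower}
Let $K,T\ge1$ be integers, $\Cs=2K$, $0<\eps\le1/2$, and $V\ge200\log(4K)$. Put
\[
 j=\min\Bigl\{T,\ \bigl\lceil12\eps T/K+\sqrt V+\log_2K\bigr\rceil\Bigr\}.
\]
There is a problem with at most $je^{V/(100j)}$ binary scores, and for each
$r\in\F$ a comparator satisfying Assumption~\ref{ass:coverage}, with the
following property. Any learner of depth $T$ that achieves
$\E J(\Sam\hat\pi)\ge J(\pi_\star)-\eps$ for every $r\in\F$ has
\[
 n+1\ge\frac\eps8\exp\!\left(\frac{V}{100j}\right)
 \ge\frac\eps8\exp\!\left(\frac{V}{100T}\right).
\]
If $T\ge K(\sqrt V+\log_2K+1)/\eps$, then
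\[
 n+1\ge\frac\eps8\exp\!\left(\frac{\Cs V}{2600\,\eps T}\right).
\]
\end{theorem}

Fix $\Cs$ and $\eps$, and let $T\ge8\Cs/\eps$. Theorems~\ref{thm:main}
and~\ref{thm:lower} show that the worst-case cost at the best temperature is
$\exp(\Theta(V/T))$, up to constant factors and the factor $\log M$. The last
bound shows that the multiplier $\Cs/\eps$ in the exponent of
Eq.~\eqref{eq:budget} is also necessary. In the hard problem, a single update
with the true reward at a low temperature is nearly optimal. Depth is needed to
learn which update that is.

Depth alone is not sufficient. Recall that the raw GGPO loss of a group is
\[
 \beta\log\Bigl(\frac1m\sum_{l=1}^me^{R_l/\beta}\Bigr)-\frac1m\sum_{l=1}^mR_l,
 \qquad
 R_l=r(x,y_l)-\beta\log\frac{\pi(y_l\mid x)}{\pi_{\rm ref}(y_l\mid x)}.
\]
It is nonnegative and vanishes when the adjusted rewards $R_l$ agree.

\begin{proposition}[Exact loss minimization can fail]\label{prop:ggpo}
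Let $V\ge900$ and $\beta>0$. There is a problem with $\alpha=0$,
$M\le2e^{V/100}$, $\Cs=10$, and $J(\pi_\star)=1$, and a sequence of round outputs
$\pi_t$ for $1\le t\le e^{V/100}$, such that $J(\pi_t)\le1/5$ and
$J(\Sam\pi_t)\le1/5$ for all these $t$. Suppose round $t$ collects groups from
$\Sam\pi_{t-1}$ and at most $e^{V/100}$ responses are scored in total. Then, with
probability at least $1-e^{-V/400}$, every $\pi_t$ has zero GGPO loss, relative
to $\pi_{t-1}$, on all groups collected through round $t$.
\end{proposition}

In this example about one tenth of the sampled responses are correct in every
round, so the groups do not lack reward contrast. The exponential factor in the
theorem of \citet{zhang2026}, which applies to any empirical minimizer,
therefore cannot be removed by a better analysis. The choice among minimizers
matters.

\section{Trainer reward and fixed offline data}
\label{sec:trainer}

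A sampler can also hide the trainer's failures, so a high sampler reward does
not imply a high trainer reward. We treat this problem in the offline setting.
The data are $n$ independent groups, each with a prompt from $\rho$ and $m$
independent scored responses from an unknown behavior policy $\mu$. Let
$s_i\in\{0,1\}$ indicate that group $i$ contains a correct response, and let
$y_i^+$ be the first such response.

\subsection{A threshold in refresh depth}

Keep steps 1 and 2 and the output rule of Algorithm~\ref{alg:main}. In place of
steps 3 and 4, read group $i$ and, if $s_i=1$, update
\begin{equation}\label{eq:offline-update}
 W(f)\gets W(f)\left(1+\frac{1-\E_{y\sim\pi^{(i)}(\cdot\mid x_i)}f(x_i,y)}4
 -\frac{1-f(x_i,y_i^+)}2\right).
\end{equation}
This favors scores that accept the observed correct response and doubt the
current policy.

\begin{theorem}[Trainer reward from fixed data]\label{thm:offline}
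Suppose Assumption~\ref{ass:class} holds, $\beta\ge1$, and
$\E_x\KL(\mu\|\pi_0)\le V$. The output of the offline variant satisfies
\[
 J_m(\mu)-\E J(\hat\pi)\le
 5\left(\frac{\log M}n+\alpha\right)+\frac{3\beta m(V+1)}T .
\]
\end{theorem}

\begin{corollary}[Trainer reward under mismatch]\label{cor:trainer}
Suppose Assumptions~\ref{ass:class}--\ref{ass:coverage} hold with $\alpha=0$ and
$\beta\ge1$. For $\eps\in(0,1)$, a learner with $O(\Cs\log M/\eps)$ scored
responses and depth $O(\beta\Cs(V+1)/\eps)$ achieves
$\E J(\hat\pi)\ge J(\pi_\star)-\eps$.
\end{corollary}

In the setting of Proposition~\ref{prop:family}, this gives the reward
comparison of \citet{zhang2026}, in expectation, with no mismatch or
response-length factor in the sample budget. At $\beta=1$ and fixed $\Cs$, its
depth is optimal in a strong sense.

\begin{theorem}[Lower bound for trainer reward]\label{thm:trainer-lower}
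Let $0<\eps\le1/16$, $V\ge120$, and $1\le T\le V/(800\eps)$. There is a problem
with binary scores, $\Cs=4/3$, $J(\pi_\star)=1$, and $M\le T/(2\eps)$ on which
every learner of depth $T$ has, for some $r\in\F$,
\[
 \E J(\hat\pi)\le1-2\eps+ne^{-V/80}.
\]
Thus accuracy $\eps$ requires $n\ge\eps e^{V/80}$. In this problem
$J(\Sam\pi_0)\ge1-e^{-V/80}$, so the bound also applies to matching the behavior
policy $\mu=\Sam\pi_0$ from fixed data, with $n+1$ in place of $n$.
\end{theorem}

\subsection{Periodic refresh with a likelihood term}

On fixed data, a polynomial guarantee is also available from ordinary loss
minimization, at any temperature and without restarts. Here we allow arbitrary
classes $\Pi(\pi)$ of at most $M$ positive policies, specified before the data
are drawn. Let $\widehat L_t$ be the average raw GGPO loss on the $n$ groups
with reference $\pi_{t-1}$. For any $\omega\ge0$, define
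\[
 A(\pi)=\frac1n\sum_{i:s_i=1}\log\pi(y_i^+\mid x_i),\qquad
 Q_t(\pi)=\omega\widehat L_t(\pi)-A(\pi).
\]
Suppose round $t$ returns $\pi_t\in\Pi(\pi_{t-1})$ with
$Q_t(\pi_t)\le Q_t(G_r\pi_{t-1})+\xi$. The tolerance $\xi\ge0$ includes both
representation and optimization error. With $c=1-e^{-1/\beta}$, stop at the first
round in which $A(\pi_t)-A(\pi_{t-1})\le c\eps$, and return
$\hat\pi=\pi_{t-1}$.

\begin{theorem}[Logarithmic dependence on coverage]\label{thm:anchor}
Let $\mathcal C=\E_x\sum_y\mu(y\mid x)^2/\pi_0(y\mid x)$ be finite and
$\eps,\delta\in(0,1)$. Suppose
\[
 T=\left\lceil\frac{1+\log(4m^2\mathcal C)}{c\eps}\right\rceil,\qquad
 n\ge\frac{8\,[T\log M+\log(2/\delta)]}{\eps}.
\]
With probability at least $1-\delta$, the procedure stops within $T$ rounds and
\[
 J(\hat\pi)\ge J_m(\mu)-2\eps-2\xi/c .
\]
If $\mu$ and $\pi_0$ satisfy Eq.~\eqref{eq:token}, then
$\log\mathcal C\le3V_{\log}$.
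\end{theorem}

The theorem needs no token constraint on the candidates and no coverage of the
learner by the behavior policy. At the temperature $\beta=0.01$ used in the
experiments of \citet{zhang2026}, $c$ is essentially one.

\section{Conclusion}

Training--inference mismatch can be paid for with refreshes in place of scored
responses. For the sampler's reward, depth $T$ reduces the exponent of the
sample cost from $V$ to $V/T$, and neither importance weighting nor a lower
temperature can do better in the worst case. For the trainer's reward, the
exponential cost persists until the depth reaches order $V/\eps$ and then
disappears.

Algorithm~\ref{alg:main} performs $nT$ Gibbs updates, reloads the sampler after
every response, and tracks all $M$ candidates. Its guarantee holds in
expectation, and its representation error is measured uniformly over responses.
Theorem~\ref{thm:anchor} avoids these costs but controls only the trainer's
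reward. An efficient method with a guarantee for the sampler's reward remains
open, as does the question of how closely real inference engines approach the
worst case.

\begin{thebibliography}{99}\small
\bibitem[Bai et~al.(2026a)]{bai2026a}
H.~Bai, J.~Yao, and T.~Zhang. Enabling token-wise importance sampling in
off-policy RLVR with proximal KL regularization. arXiv:2610.18738, 2026a.
\bibitem[Bai et~al.(2026b)]{bai2026b}
H.~Bai, C.~Ye, X.~Zhang, A.~Kumar, and T.~Zhang. Regularized score centering.
arXiv:2611.21791, 2026b.
\bibitem[Cao et~al.(2026)]{cao2026}
H.~Cao, Y.~Yuan, and T.~Xie. Anatomy of off-policy policy gradient: Importance
sampling, KL regularization, and baselines. arXiv:2610.25725, 2026.
\bibitem[Catoni(2007)]{catoni2007}
O.~Catoni. \emph{PAC-Bayesian Supervised Classification}. IMS, 2007.
\bibitem[Cesa-Bianchi et~al.(2007)]{cesabianchi2007}
N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz. Improved second-order bounds for
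prediction with expert advice. \emph{Machine Learning}, 2007.
\bibitem[Chatterjee and Diaconis(2018)]{chatterjee2018}
S.~Chatterjee and P.~Diaconis. The sample size required in importance sampling.
\emph{Annals of Applied Probability}, 2018.
\bibitem[Cheng et~al.(2022)]{cheng2022}
C.-A.~Cheng, T.~Xie, N.~Jiang, and A.~Agarwal. Adversarially trained actor critic
for offline reinforcement learning. In \emph{ICML}, 2022.
\bibitem[Dong et~al.(2023)]{dong2023}
H.~Dong et~al. RAFT: Reward ranked finetuning for generative foundation model
alignment. \emph{TMLR}, 2023.
\bibitem[Huang et~al.(2026)]{huang2026}
A.~Huang, N.~Jiang, S.~M.~Kakade, S.~Malladi, A.~Krishnamurthy, and D.~J.~Foster.
A theory of policy optimization in post-training: Coverage collapse and
reference resets. arXiv:2611.14467, 2026.
\bibitem[Joshi et~al.(2025)]{joshi2025}
N.~Joshi, G.~Li, S.~Bhandari, S.~P.~Kasiviswanathan, C.~Ma, and N.~Srebro.
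Learning to answer from correct demonstrations. arXiv:2510.15464, 2025.
\bibitem[Kakade et~al.(2008)]{kakade2008}
S.~M.~Kakade, S.~Shalev-Shwartz, and A.~Tewari. Efficient bandit algorithms for
online multiclass prediction. In \emph{ICML}, 2008.
\bibitem[Li et~al.(2026)]{li2026}
R.~Li, D.~Lu, and L.~Gao. Refresh or reweight? Two kinds of training-inference
mismatch in LLM reinforcement learning. arXiv:2612.02058, 2026.
\bibitem[Lipton and Young(1994)]{lipton1994}
R.~J.~Lipton and N.~E.~Young. Simple strategies for large zero-sum games with
applications to complexity theory. In \emph{STOC}, 1994.
\bibitem[Liu et~al.(2024)]{liu2024}
Z.~Liu et~al. Provably mitigating overoptimization in RLHF: Your SFT loss is
implicitly an adversarial regularizer. In \emph{NeurIPS}, 2024.
\bibitem[Marek and Ryabinin(2026)]{marek2026}
M.~Marek and M.~Ryabinin. Score centering stabilizes off-policy reinforcement
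learning. arXiv:2609.20807, 2026.
\bibitem[Moulin et~al.(2025)]{moulin2025}
A.~Moulin, G.~Neu, and L.~Viano. Inverse Q-learning done right: Offline imitation
learning in $Q^\pi$-realizable MDPs. In \emph{NeurIPS}, 2025.
\bibitem[Rajaraman et~al.(2026)]{rajaraman2026}
N.~Rajaraman, A.~Huang, M.~Dud\'ik, R.~Schapire, D.~J.~Foster, and
A.~Krishnamurthy. Learning to reason with curriculum I: Provable benefits of
autocurriculum. arXiv:2603.18325, 2026.
\bibitem[Santha and Vazirani(1986)]{santha1986}
M.~Santha and U.~V.~Vazirani. Generating quasi-random sequences from semi-random
sources. \emph{Journal of Computer and System Sciences}, 1986.
\bibitem[Syed and Schapire(2007)]{syed2007}
U.~Syed and R.~E.~Schapire. A game-theoretic approach to apprenticeship learning.
In \emph{NIPS}, 2007.
\bibitem[Zhang(2022)]{zhang2022}
T.~Zhang. Feel-Good Thompson sampling for contextual bandits and reinforcement
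learning. \emph{SIAM Journal on Mathematics of Data Science}, 2022.
\bibitem[Zhang and Zhang(2026)]{zhang2026}
X.~Zhang and T.~Zhang. Gibbs-Gap Policy Optimization for off-policy RL with
verifiable rewards. arXiv:2610.20814, 2026.
\end{thebibliography}

\appendix

\section{Proofs of the reward guarantees}

We suppress the prompt in pointwise calculations. We use the Gibbs variational
inequality
\begin{equation}\label{eq:dv}
 \E_\nu g\le\KL(\nu\|\pi)+\log\E_\pi e^g,
\end{equation}
and the inequality $a-b\le a(1-b)$ for $a,b\in[0,1]$.

\subsection{Representation and token mismatch}

\begin{proof}[Proof of Proposition~\ref{prop:family}]
Let $\F$ consist of the binary scores $f$ that vanish somewhere at every prompt
and satisfy $G_f\pi\in\Pi(\pi)$ for every reference $\pi$. This family is
determined by the known rule, and it contains $r$. If $G_f\pi_0=G_{f'}\pi_0$,
positivity of $\pi_0$ makes $f-f'$ constant at each prompt. Both scores have
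minimum zero, so $f=f'$. Hence $|\F|\le|\Pi(\pi_0)|\le M$.
\end{proof}

\begin{lemma}[Token conditions]\label{lem:token}
Fix a prompt. If $u_h=\log(\nu_h/\pi_h)$ satisfies Eq.~\eqref{eq:token}, then
$\KL(\nu\|\pi)\le V_{\log}$ and $\sum_y\nu(y)^2/\pi(y)\le e^{3V_{\log}}$.
\end{lemma}
\begin{proof}
For $|u|\le\log2$, we have $ue^u-e^u+1=\int_0^ute^t\,dt\le u^2$ and
$(e^u-1)^2\le3u^2$. Since $\E_{\pi_h}e^{u_h}=1$, at every history
\[
 \KL(\nu_h\|\pi_h)\le\E_{\pi_h}u_h^2,\qquad
 \E_{\pi_h}e^{2u_h}\le\exp(3\E_{\pi_h}u_h^2).
\]
The chain rule gives the first claim. The second inequality shows that
$\exp(\sum_{h\le l}[2u_h-3\E_{\pi_h}u_h^2])$ is a supermartingale in $l$ under
$\pi$. The pathwise bound then gives
$\E_\pi e^{2\sum_hu_h}\le e^{3V_{\log}}$.
\end{proof}

\subsection{Random refresh and weight updates}

The first lemma describes the responses that a randomly refreshed policy, or
any sampler near it, can produce. In part (a), the sampler may depend on the
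realized scores.

\begin{lemma}[Random refresh]\label{lem:refresh}
Fix a prompt and a distribution $w$ on $\F$. Draw $f_1,\ldots,f_T$ independently
from $w$, and let $\pi=G_{f_T}\cdots G_{f_1}\pi_0$. Write
$v(y)=\E_{f\sim w}f(y)$ and $\bar p=\E_{\pi_0}v$. An unmarked $\E$ averages over
the draws.
\begin{enumerate}
\item[(a)] For any distribution $\nu$ depending on the draws,
\[
 \E\,\E_{y\sim\nu}\bigl(\bar p/2-\kappa v(y)\bigr)_+
 \le\frac{\beta\,[\E\KL(\nu\|\pi)+1]}T+\frac1{2T}.
\]
\item[(b)] If $\beta\ge1$, then for any fixed distribution $u$,
\[
 \tfrac12\,\E\,\E_\pi(1-v)\le\E_u(1-v)+\frac{\beta\KL(u\|\pi_0)}T .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Put $F=\sum_tf_t$ and $\hat p=\E_{\pi_0}F/T$. Then
$\pi=\pi_0e^{F/\beta}/Z$, and Jensen's inequality gives
$Z\ge e^{T\hat p/\beta}$. By convexity on $[0,1]$,
\[
 \E_{f\sim w}e^{f(y)/\beta}\le1+(e^{1/\beta}-1)v(y)\le e^{\kappa v(y)/\beta}.
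\]
Independence of the draws now yields
\[
 \E\sum_y\pi(y)e^{T(\hat p-\kappa v(y))/\beta}
 \le\sum_y\pi_0(y)e^{-T\kappa v(y)/\beta}\,\E e^{F(y)/\beta}\le1 .
\]
Thus $\psi=(\hat p-\kappa v)_+$ satisfies $\E\,\E_\pi e^{T\psi/\beta}\le2$. Apply
Eq.~\eqref{eq:dv} to $g=T\psi/\beta$ for each realization of the draws, take
expectations, and use concavity of the logarithm:
\[
 \E\,\E_\nu\psi\le\frac\beta T\bigl[\E\KL(\nu\|\pi)+\log2\bigr].
\]
It remains to replace $\hat p$ by $\bar p/2$. The claim is trivial if $\bar p=0$.
Otherwise, $\hat p$ averages $T$ independent variables in $[0,1]$ with mean
$\bar p$, so its variance is at most $\bar p/T$. Therefore
\[
 \E(\bar p/2-\hat p)_+\le\frac{\E(\bar p-\hat p)^2}{2\bar p}\le\frac1{2T}.
\]
Finally, $(\bar p/2-\kappa v)_+\le\psi+(\bar p/2-\hat p)_+$.

(b) Put $\bar F=\sum_t(1-f_t)$ and write $\pi=\pi_0e^{-\bar F/\beta}/\bar Z$.
Since $1-e^{-1/\beta}\ge1/(2\beta)$, convexity gives
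$\E_{f\sim w}e^{-(1-f(y))/\beta}\le e^{-(1-v(y))/(2\beta)}$. Hence
\[
 Y=\E_{\pi_0}\exp\!\left(-\frac{\bar F}\beta+\frac{T(1-v)}{2\beta}\right)
 \qquad\text{satisfies}\qquad \E\log Y\le\log\E Y\le0 .
\]
By Jensen's inequality, and then Eq.~\eqref{eq:dv} with $g=-\bar F/\beta$,
\[
 \frac T{2\beta}\E_\pi(1-v)\le\log Y-\log\bar Z
 \le\log Y+\frac{\E_u\bar F}\beta+\KL(u\|\pi_0).
\]
Take expectations and use $\E\bar F=T(1-v)$.
\end{proof}

\begin{lemma}[Weight updates]\label{lem:weights}
Let $k\ge1$ and $a_i(f),b_i(f)\in[0,1]$. Start from unit weights and multiply
$W(f)$ by $1+a_i(f)/(4k)-b_i(f)/2$ in step $i$. Let $\bar a_i,\bar b_i$ be the
averages under the normalized weights before that step. For every $f\in\F$,
\[
 \sum_ia_i(f)\le5k\log M+4k\sum_ib_i(f)
 +\frac52\sum_i\bigl(\bar a_i/2-k\bar b_i\bigr).
\]
\end{lemma}
\begin{proof}
Step $i$ multiplies the total weight by $1+(\bar a_i/2-k\bar b_i)/(2k)$. The
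logarithm of the final total is therefore at most
$\log M+\sum_i(\bar a_i/2-k\bar b_i)/(2k)$. For $a\in[0,1/4]$ and
$b\in[0,1/2]$,
\[
 \log(1+a-b)\ge\log(1+a)+\log(1-b)\ge\tfrac45a-\tfrac85b .
\]
The logarithm of the final weight of $f$ is thus at least
$\sum_i[a_i(f)/(5k)-4b_i(f)/5]$. One weight is at most the total. Compare the two
bounds and multiply by $5k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
\textbf{Step 1: Control the growth of the total weight.}
Let $e_i=1-r(x_i,y_i)$. The algorithm performs the update of
Lemma~\ref{lem:weights} with
\[
 k=\kappa,\qquad a_i(f)=e_ip_f(x_i),\qquad b_i(f)=e_if(x_i,y_i).
\]
Condition on the earlier steps, so that $w_i$ is fixed. With $v$ and $\bar p$
defined from $w_i$ at prompt $x_i$,
\[
 \bar a_i/2-\kappa\bar b_i=e_i\bigl(\bar p/2-\kappa v(y_i)\bigr)
 \le\bigl(\bar p/2-\kappa v(y_i)\bigr)_+ .
\]
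The prompt $x_i$ is independent of the drawn scores. We may therefore apply
Lemma~\ref{lem:refresh}(a) at each prompt with $\nu=\Sam\pi^{(i)}$, and average
using Assumption~\ref{ass:sampler}:
\[
 \E[\bar a_i/2-\kappa\bar b_i]\le\frac{\beta(V+1)}T+\frac1{2T}.
\]

\textbf{Step 2: Bound the failures on covered prompts.}
Let $f^\circ$ attain $\alpha$, and set $d(x)=\max_y|f^\circ(x,y)-r(x,y)|$. Then
$a_i(f^\circ)\ge e_iJ(\pi_0;x_i)-d(x_i)$ and $b_i(f^\circ)\le d(x_i)$. Take
expectations in Lemma~\ref{lem:weights} and use $1+4\kappa\le5\kappa$:
\begin{equation}\label{eq:covered}
 \frac1n\sum_i\E[e_iJ(\pi_0;x_i)]
 \le5\kappa\left(\frac{\log M}n+\alpha\right)+\frac{3\beta(V+1)+2}T .
\end{equation}

\textbf{Step 3: Compare rewards.}
For any policy $\nu$, Assumption~\ref{ass:coverage} gives
\[
 J(\pi_\star;x)-J(\nu;x)\le J(\pi_\star;x)(1-J(\nu;x))
 \le\Cs J(\pi_0;x)(1-J(\nu;x)).
\]
With $\nu=\Sam\pi^{(i)}$, the right side has expectation
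$\Cs\E[e_iJ(\pi_0;x_i)]$. Averaging over $i$ and applying
Eq.~\eqref{eq:covered} proves Eq.~\eqref{eq:main}. Under the stated parameter
choices, $3\Cs\beta(V+1)/T=\eps/4$ and $2\Cs/T\le\eps/4$. Since
$\kappa\le e^{1/\beta}$, Eq.~\eqref{eq:budget} makes the remaining term at most
$\eps/2$.
\end{proof}

\subsection{Proofs for the trainer's reward}

At a prompt $x$, let $p=J(\mu;x)$ and $s(x)=1-(1-p)^m\le mp$. Let $\mu^+$ and
$\mu^-$ be $\mu$ conditioned on reward one and zero. Terms conditioned on a null
event are omitted. Given $x_i$ and $s_i=1$, the response $y_i^+$ has law
$\mu^+$. Every policy satisfies
\begin{equation}\label{eq:err}
 J_m(\mu)-J(\pi)\le\operatorname{err}(\pi):=\E_x[s(x)(1-J(\pi;x))].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:offline}]
The supports of $\mu^+$ and $\mu^-$ are disjoint, so
\[
 \KL(\mu\|\pi_0)=p\KL(\mu^+\|\pi_0)+(1-p)\KL(\mu^-\|\pi_0)
 +p\log p+(1-p)\log(1-p).
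\]
Hence $p\KL(\mu^+\|\pi_0)\le\KL(\mu\|\pi_0)+\log2$, and
$\E_x[s(x)\KL(\mu^+\|\pi_0)]\le m(V+1)$.

Eq.~\eqref{eq:offline-update} is the update of Lemma~\ref{lem:weights} with
\[
 k=1,\qquad a_i(f)=s_i\bigl(1-\E_{\pi^{(i)}}f(x_i,\cdot)\bigr),\qquad
 b_i(f)=s_i\bigl(1-f(x_i,y_i^+)\bigr).
\]
Given the earlier steps, group $i$ is independent of the drawn scores. Condition
also on $x_i$ and $s_i=1$, and apply Lemma~\ref{lem:refresh}(b) with $u=\mu^+$.
Averaging gives $\E[\bar a_i/2-\bar b_i]\le\beta m(V+1)/T$. For a score $f^\circ$
attaining $\alpha$, we have
$\E a_i(f^\circ)\ge\E\operatorname{err}(\pi^{(i)})-\alpha$ and
$\E b_i(f^\circ)\le\alpha$. Lemma~\ref{lem:weights} and Eq.~\eqref{eq:err}
complete the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:trainer}]
Run Algorithm~\ref{alg:main} to obtain $\tilde\pi$. Collect $n$ further groups of
size one from $\mu=\Sam\tilde\pi$, and apply Theorem~\ref{thm:offline} with
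initial policy $\tilde\pi$. The result uses $2n$ responses and has depth at most
$2T$. Since $\kappa\le2$, the two errors add up to at most
$\Cs[15\log M/n+8\beta(V+1)/T]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:anchor}]
Put $z=T\log M+\log(2/\delta)$ and
$\widehat{\operatorname{err}}(\pi)=n^{-1}\sum_is_i(1-J(\pi;x_i))$.

\textbf{Step 1: Relate likelihood gain to failure.}
For a correct response $y$,
\[
 \log\frac{(G_r\pi)(y\mid x)}{\pi(y\mid x)}
 =-\log\bigl(1-c\,(1-J(\pi;x))\bigr)\ge c\,(1-J(\pi;x)).
\]
The GGPO loss is nonnegative and vanishes at the Gibbs target. The accuracy
condition therefore gives $A(\pi_t)\ge A(G_r\pi_{t-1})-\xi$, and so
$A(\pi_t)-A(\pi_{t-1})\ge c\,\widehat{\operatorname{err}}(\pi_{t-1})-\xi$. When
the procedure stops, $\widehat{\operatorname{err}}(\hat\pi)\le\eps+\xi/c$.

\textbf{Step 2: Bound the number of rounds.}
For a fixed policy $\pi$, the bound $s(x)\mu^+\le m\mu$ and Cauchy--Schwarz give
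\[
 \E\exp\!\left(\frac{s_i}2\log\frac{\pi(y_i^+\mid x_i)}{\pi_0(y_i^+\mid x_i)}\right)
 \le1+m\,\E_x\sum_y\mu\sqrt{\frac\pi{\pi_0}}
 \le1+m\sqrt{\mathcal C}\le2m\sqrt{\mathcal C}.
\]
At most $M^T$ policies can be reached in exactly $T$ rounds. By Markov's
inequality and a union bound, with probability at least $1-\delta/2$ they all
satisfy
\[
 A(\pi)-A(\pi_0)\le\log(4m^2\mathcal C)+2z/n\le Tc\eps .
\]
On this event the first $T$ gains cannot all exceed $c\eps$, so the procedure
stops by round $T$.

\textbf{Step 3: Pass to new prompts.}
At most $M^T$ policies can be reached in fewer than $T$ rounds. For each one
with $\operatorname{err}(\pi)>\eps$, the multiplicative Chernoff bound gives
\[
 \Pr\bigl[\widehat{\operatorname{err}}(\pi)\le\operatorname{err}(\pi)/2\bigr]
 \le e^{-n\eps/8}\le e^{-z}.
\]
With probability at least $1-\delta/2$, all of them therefore satisfy
$\operatorname{err}\le\max\{\eps,2\,\widehat{\operatorname{err}}\}$. Step 1 and
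Eq.~\eqref{eq:err} give the reward bound. The last claim is
Lemma~\ref{lem:token}.
\end{proof}

\section{Proofs of the lower bounds}

\subsection{Steering an answer through small token biases}

The constructions share one device. A response is a pair $(z,a)$, where
$z\in\{-1,1\}^H$ is a string of scratch tokens and the final token $a$ is an
answer. Scores depend only on the prompt and the answer. Each scratch token is
weakly correlated with the answer, so small biases in the scratch tokens act as
a noisy channel through which the sampler can select it.

Partition the answers into $N\le e^{V/40}$ \emph{types}, and write $k(a)$ for the
type of $a$. Choose codewords $c_1,\ldots,c_N\in\{-1,1\}^H$ at pairwise Hamming
distance at least $H/4$. A greedy choice succeeds: by Hoeffding's inequality, a
ball of radius $H/4$ contains at most a fraction $e^{-H/8}$ of the cube, and
$N\le e^{H/8}$ by Eq.~\eqref{eq:V}. Define
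\[
 P_k(z)=\prod_{h=1}^H\frac{1+\gamma c_{k,h}z_h}2 .
\]
An answer distribution $q(\cdot\mid x)$ defines the policy
$\pi(z,a\mid x)=q(a\mid x)P_{k(a)}(z)$. Gibbs updates preserve this form and act
only on $q$. We let $q_0$ correspond to $\pi_0$ and write $q(k)$ for the mass of
type $k$. The sampler \emph{steers to type $k$} by drawing $z\sim P_k$ and then
$a\sim\pi(\cdot\mid x,z)$.

\begin{lemma}[Steering]\label{lem:steer}
A sampler that steers to a fixed or randomly chosen type has
$|u_h|\le2.1\gamma$ and satisfies Eq.~\eqref{eq:token} with $V_{\log}=V$. If
$N/q(k)\le e^{V/40}$, steering to type $k$ produces an answer of that type with
probability at least $1-e^{-V/80}$.
\end{lemma}
\begin{proof}
Under any mixture of the $P_k$, every conditional token probability lies in
$[(1-\gamma)/2,(1+\gamma)/2]$. Hence
$|u_h|\le\log\frac{1+\gamma}{1-\gamma}\le\min\{2.1\gamma,\log2\}$ for $h\le H$,
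while $u_{H+1}=0$. The path sum is at most $4.41H\gamma^2\le V$.

Given $z$, the probability of another type is at most
\[
 \min\Bigl\{1,\sum_{l\ne k}\frac{q(l)P_l(z)}{q(k)P_k(z)}\Bigr\}
 \le\sum_{l\ne k}\sqrt{\frac{q(l)P_l(z)}{q(k)P_k(z)}} .
\]
For $l\ne k$, we have
$\sum_z\sqrt{P_k(z)P_l(z)}\le(1-\gamma^2)^{H/8}\le e^{-V/40}$. Also
$\sum_l\sqrt{q(l)}\le\sqrt N$. Averaging over $z\sim P_k$ bounds the failure
probability by $\sqrt{N/q(k)}\,e^{-V/40}\le e^{-V/80}$.
\end{proof}

We also use the following consequence of Eq.~\eqref{eq:depth}. If an answer $a$
maximizes $\sum_{f\in U}\lambda_ff(x,\cdot)$, the normalizer is at most its
multiplier, and so
\begin{equation}\label{eq:top}
 q(a\mid x)\ge q_0(a\mid x).
\end{equation}
On policies for which we do not specify the sampler, we set $\Sam\pi=\pi$.

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Let $L=\lfloor e^{V/(100j)-1}\rfloor$. If $L\le1$, then $e^{V/(100j)}<2e$ and the
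first bound is trivial. Assume $L\ge2$, so that $1/L\le2e\cdot e^{-V/(100j)}$.
Put $M=jL$ and $B=\binom Mj$. Then $B\le(eL)^j\le e^{V/100}$.

\textbf{Step 1: Construct the problem.}
A prompt is a vector $x=(x_1,\ldots,x_M)$ of independent coordinates. Each
coordinate equals $0$ with probability $1-2\eps$ and is otherwise uniform on
$[K]$. There are two kinds of answers. Each \emph{ordinary} answer $k\in[K]$ has
initial mass $1/(2K)$. Each \emph{subset} answer $D\subseteq[M]$ with $|D|=j$ has
initial mass $1/(2B)$. Every answer is its own type. For $i\in[M]$, define
\[
 f_i(x,k)=\mathbf 1\{x_i=k\},\qquad f_i(x,D)=\mathbf 1\{i\in D\}.
\]
When $r=f_i$, the comparator answers $x_i$ if $x_i\ne0$, and gives the incorrect
ordinary answer $1$ otherwise. It has $J(\pi_\star)=2\eps$ and satisfies
Assumption~\ref{ass:coverage} with $\Cs=2K$. The number of types is $N=K+B$, and
\begin{equation}\label{eq:capacity}
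 2BN\le4KB^2\le e^{V/200+V/50}=e^{V/40}.
\end{equation}

\textbf{Step 2: Construct the sampler.}
For each policy of the form~\eqref{eq:depth}, fix one representation and extend
its coefficients by zero to all of $[M]$. Let $D_\pi$ consist of $j$ indices with
the largest coefficients. At every prompt, the sampler steers to $D_\pi$. This
rule does not depend on the true reward.

Call a prompt \emph{good} for $\pi$ if no ordinary answer is accepted by more
than $j$ scores in $U$. At a good prompt, every answer is accepted by at most $j$
scores in $U$, so $D_\pi$ has the largest weighted score. By
Eqs.~\eqref{eq:top} and~\eqref{eq:capacity} and Lemma~\ref{lem:steer}, the
sampler then answers $D_\pi$ with probability at least $1-e^{-V/80}$.

If $j=T$, every prompt is good. Otherwise, the number of scores in $U$ that
accept a given ordinary answer is binomial with mean at most $2\eps T/K$. A fresh
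prompt fails to be good with probability at most
\[
 K\left(\frac{2e\eps T}{Kj}\right)^j\le K2^{-j}\le2^{-\sqrt V}\le e^{-V/(100j)}.
\]
The three inequalities use $j\ge12\eps T/K$, $j\ge\sqrt V+\log_2K$, and
$j\ge\sqrt V$, respectively.

\textbf{Step 3: Compare with a run that sees no correct response.}
Let $r=f_I$ with $I$ uniform on $[M]$. Append to the run one test response from
$\Sam\hat\pi$ at a fresh prompt. Consider also the \emph{null run}, which uses
the same randomness but reports reward zero for every response. It is independent
of $I$ and has at most $n+1$ prompts and $n+1$ responses. Each set $D_\pi$ in it
contains $I$ with probability $j/M=1/L$. By Step 2 and a union bound, $f_I$
accepts some response of the null run with probability at most
\[
 (n+1)\left(e^{-V/(100j)}+e^{-V/80}+1/L\right)\le8(n+1)e^{-V/(100j)}.
\]
If this does not happen, the actual run equals the null run and its test response
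is incorrect. Thus $\E J(\Sam\hat\pi)\le8(n+1)e^{-V/(100j)}$ on average over $I$.
The learner must achieve $J(\pi_\star)-\eps=\eps$, which proves the first bound.
Under the additional condition on $T$, we have
$j\le13\eps T/K=26\eps T/\Cs$, which gives the last bound.
\end{proof}

In this problem $J_{\Cs}(\pi_0)\ge2\eps(1-1/e)\ge5\eps/4$. The same bounds
therefore hold for the best-of-$\Cs$ comparator, with $\eps/32$ in place of
$\eps/8$.

\subsection{Proof of Proposition~\ref{prop:ggpo}}

\begin{proof}
Use one prompt and $M=2\lfloor e^{V/100}\rfloor$. The answers are
$g,h_1,\ldots,h_M$, each its own type, with $q_0(g)=0.1$ and $q_0(h_l)=0.9/M$.
For $i\in[M]$, the score $f_i$ accepts exactly $g$ and the answers $h_l$ with
$l>i$. The true reward is $f_M$, and the comparator always answers $g$.

Let $\pi_t=G_{f_t}\pi_{t-1}$ for $1\le t\le M/2$. These policies are distinct.
Given $\pi_t$, for $0\le t\le M/2$, the sampler steers to $g$ with probability
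$0.1$ and to $h_{t+1}$ otherwise. Both answers are accepted by
$f_1,\ldots,f_t$, so Eq.~\eqref{eq:top} applies to them. For either answer,
\[
 N/q\le20M^2\le80e^{V/50}\le e^{V/40}.
\]
Lemma~\ref{lem:steer} gives $|J(\Sam\pi_t)-0.1|\le e^{-V/80}$, and hence
$J(\Sam\pi_t)\le1/5$. The answers $h_l$ with $l>t$ have the same multiplier as
$g$ and total initial mass at least $0.45$. Thus $J(\pi_t)\le0.1/0.55<1/5$.

With probability at least $1-e^{V/100}e^{-V/80}=1-e^{-V/400}$, every scored
response has the answer to which it was steered. The data through round $t$ then
contain only the answers $g,h_1,\ldots,h_t$, on which $f_t=r$. Relative to
$\pi_{t-1}$, the adjusted reward of $\pi_t$ equals $r-f_t$ plus a constant. It is
therefore constant on all these responses, and every group loss is zero.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:trainer-lower}}

\begin{proof}
Let $L=\lfloor1/(4\eps)\rfloor$. Then $L\ge4$ and $4\eps\le1/L\le5\eps$. Put
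$M=2TL$ and use one prompt.

\textbf{Step 1: Construct the problem.}
One answer $g$ is accepted by every score and has initial mass
$\zeta=2e^{-V/40}$. The other answers are the subsets $D\subseteq[M]$ of size
$2T$, which share the remaining mass equally. The score $f_i$ accepts $D$ exactly
when $i\notin D$. There are two types, $g$ and the rest. For every $r\in\F$, we
have $J(\pi_0)\ge1-1/L\ge3/4$, so the comparator that answers $g$ has
$\Cs=4/3$. The sampler always steers to $g$. By Eq.~\eqref{eq:top},
$N/q(g)\le2/\zeta=e^{V/40}$, so it answers $g$ with probability at least
$1-e^{-V/80}$.

\textbf{Step 2: Show that depth $T$ cannot isolate $g$.}
Fix a policy of the form~\eqref{eq:depth}, and identify $U$ with its index set. A
uniformly chosen subset answer misses $U$ with probability
\[
 \theta\ge\left(1-\frac{2T}{M-T}\right)^T=\left(1-\frac2{2L-1}\right)^T
 \ge e^{-2T/L}\ge e^{-10\eps T}\ge e^{-V/80}.
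\]
Such answers have the same multiplier as $g$. Since $V\ge120$, we have
$\zeta\le\theta/2\le1/2$, and so their initial mass $(1-\zeta)\theta$ is at least
$\zeta$. Hence $q(g)\le1/2$.

\textbf{Step 3: Compare with a run that sees no incorrect response.}
Let $r=f_I$ with $I$ uniform on $[M]$, and consider the null run that reports
reward one for every response. Its output is independent of $I$. Each subset
answer is incorrect for a fraction $1/L$ of the indices. By Step 2, the expected
failure probability of this output is at least $1/(2L)\ge2\eps$. The actual run
equals the null run whenever all sampled answers are $g$, which has probability
at least $1-ne^{-V/80}$. Therefore $\E J(\hat\pi)\le1-2\eps+ne^{-V/80}$ on average
over $I$, and hence for some $r\in\F$.
\end{proof}

\end{document}
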